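# One Hidden Altruist Can Make Every Equilibrium Asymptotically Optimal: Two-Sided Rating Protocols with Priority Matching for Service Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rating protocols for service exchange make cooperation one equilibrium, but they leave in place the equilibrium in which nobody works. We show that a single altruist is enough to remove it. We study the two-stage game of Lu et al. with $N$ users, on a platform that assigns roles and matches and publishes its record. Reports are noisy but not strategic, and a request is registered by mistake with positive probability. We assume $\omega(1-2\varepsilon)B>s$, where $\omega$ is the discount factor, $\varepsilon$ the report error, $B$ the client's net benefit and $s$ the server's cost. We design a protocol with binary ratings, priority matching and an audit. If at least one user always cooperates, then in every Nash equilibrium the total long-run payoff per period of the rational and altruistic users falls short of their share of the social optimum by at most $O(\sqrt N)$. The platform need not know who the altruist is, and any number of the other users may be saboteurs with arbitrary requests and efforts. The convergence time is polynomial in $N$, although the exponent and constants are very large. Conversely, without an altruist the bad equilibrium survives every protocol when low-effort service is not worth requesting and registration errors are rare. With one altruist and $(1-2\varepsilon)B<s$, every protocol loses $\Omega(N)$.**

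***Index Terms*—service exchange, rating protocol, equilibrium selection, priority matching, sabotage, game theory**

## I. INTRODUCTION

On a service exchange platform the same people ask for work and perform it. Effort is costly and is observed only through noisy reports, so a self-interested server prefers to shirk. A client who expects this stops asking. Lu, Xin, Zhang, Liu and Li [1] call the resulting collapse the *service exchange dilemma*. They address it with a two-sided rating protocol, which updates the ratings of both the server and the client.

Their work belongs to a line that starts with Kandori [2] and includes the rating designs of Dellarocas [3] and of Zhang, Park and van der Schaar [4]. Xiao and van der Schaar [5] approach the social optimum despite report errors when users are patient. Each of these results constructs one good equilibrium. But a good rating is worth earning only if other users will honor it, so universal shirking remains an equilibrium too. Scrip systems have the same defect [6].

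Committed players have long been used to influence equilibrium play [7]. In large populations they can help to stabilize cooperation [8], and committed defectors can destroy it [9]. The guarantee closest in form to ours is that of Christiano [10], whose reputation system protects an unknown set of honest users against arbitrary behavior by the rest. There, all the protected users follow the protocol by assumption. We ask whether it is enough for *one* of them to do so while the others pursue their own interests.

Three obstacles stand in the way. (*i*) One user supplies one service per period, while order $N$ rewards are needed in every period. (*ii*) The platform cannot recognize that user, because others may imitate him and stop at a chosen moment. (*iii*) A rational user may shirk because he correctly expects others to shirk. Removing everyone who shirks would therefore remove the users we want to protect.

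The contributions of this paper are as follows. Items (i)–(iii) assume the model of Section II and the condition $\omega(1-2\varepsilon)B>s$, which does not involve $N$.

(i) We design a priority matching rule under which a rational user's misbehavior is bounded by the misbehavior and shortages among the users ranked ahead of him.

(ii) With one known altruist and no saboteurs, every Nash equilibrium has expected welfare within $O(\sqrt N)$ of the optimum in every period (Theorem 2).

(iii) Our main result gives the same bound in the long run, for the users who are not saboteurs, when the altruist is unidentified and there are any number of saboteurs (Theorem 3). A variant that leaves some users idle gives every client high effort in all but a vanishing fraction of periods, for each fixed $N$.

(iv) The altruist is necessary when low-effort service is not worth requesting and registration errors are rare. The condition on the parameters is necessary up to the factor $\omega$ (Theorem 1).

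We know of no earlier protocol with the guarantee in (iii), but several ingredients have precedents. Ranking agents so that each relies only on those ahead of him is the divide-and-conquer method of Segal [11] and Winter [12], where a principal pays in money. Backing a currency to exclude equilibria in which it is worthless is studied in [13], [14]. Statistical reviews go back to Radner [15], and our three kinds of users are those of [16].

Section II gives the model and the protocol. Section III derives the basic estimates and states the design problem, and Section IV proves the theorems. Section V works out a numerical example, and Section VI concludes.

## II. SYSTEM MODELS

### A. Service Exchange Dilemma Game

There are $N\ge2$ users. Each period has four steps.

1. The platform announces a role for each user: client, server or idle.
2. Simultaneously, each client chooses whether to request service, and each server chooses the effort, $H$ or $L$, that he will use if matched. A client who declines is nevertheless registered as requesting with probability $\varepsilon_1\in(0,\frac12]$.
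3. The platform matches registered requests to servers one-to-one, possibly at random and possibly leaving some unmatched.
4. Each match produces a report $r\in\{0,1\}$. It equals 1 with probability $1-\varepsilon$ under $H$ and $\varepsilon$ under $L$, where $0<\varepsilon<\frac12$.

All errors are independent. A registered request costs the client $c$, and it earns him $b$ if it is matched and $r=1$. A matched server who chose $H$ pays $s>0$. All other payoffs are zero. The expected payoffs are those of [1, Tables II and III]. Write

$$B=(1-\varepsilon)b-c,\qquad \rho=1-2\varepsilon,\qquad U^*=(B-s)/2 .$$

We assume $c\ge\varepsilon b$ and $B>s$. Then one-period payoffs are at most $b$ in absolute value. A match with effort $H$ creates expected welfare $2U^*$, and no other request creates positive expected welfare. Thus $U^*$ is the social optimum per user.

The public *record* consists of all past roles, registered requests, platform lotteries, matches and reports. A *protocol* is a randomized rule for steps 1 and 3 that depends on the record.

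A user *complies* if he requests as a client and chooses $H$ as a server. There are three types:

- An *altruist* always complies.
- A *saboteur* follows an arbitrary strategy.
- A *rational* user maximizes his expected payoff, discounted by $\omega\in(0,1)$.

Each user knows his type and receives a private signal in each period. Let $\zeta$ be the array of all types and signals. Its distribution is arbitrary and unknown to the platform, but $\zeta$ is independent of the errors and the platform's random draws. A strategy maps a user's type, his signals so far and the record to a choice. The signals cover mixed strategies, sunspots and coordination among saboteurs.

An *equilibrium* is a Bayesian Nash equilibrium: no rational user gains by changing his strategy. We use no refinement. If signals take finitely many values apart from private randomization, our protocols have equilibria by the usual truncation argument [17].

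***Remark*:** Besides using a finite population and a public record, we depart from [1] in two ways. First, the first-stage error is approximated by zero there, whereas we need it to be positive, however small. Second, our platform controls roles and matches. Some such control is needed. With free roles and uniform matching, a lone requester meets a lone altruist with probability at most $1/(N-1)$. For $c>\varepsilon b$ and large $N$, the bad equilibrium then survives every rating rule.

### B. Two-Sided Rating Protocols with Priority Matching

Except in Theorem 1, we assume

$$\omega\rho B>s. \tag{1}$$

Put $\sigma=(\omega\rho B-s)/2$ and $\gamma=(1-\omega)\sigma/(4b)$.

**Definition 1.** An *epoch* with head size $m\ge2$ has periods $t=1,\dots,T$, where $T\le\infty$. It has $n\le N$ *active* users with fixed ranks $1,\dots,n$, and all other users are idle. Rank 1 is the *anchor*, ranks $2,\dots,m$ form the *head*, and the remaining ranks form the *body*. Each rank $k\ge2$ has a rating $\theta\in\{0,1\}$, which starts at 1 exactly when $k$ is even.

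- *Roles.* The anchor is always a server. A head user of rank $k$ is a server when $k+t$ is even. Otherwise he is a client if $\theta=1$ and idle if $\theta=0$. A body user is a client if $\theta=1$ and a server if $\theta=0$.
- *Rating update.* A client keeps rating 1 with probability $\varepsilon$, whatever he does or receives. An idle user keeps his rating. A matched server receives rating $r$. An unmatched server receives rating 1 with probability

$$p=1-\varepsilon-\frac{s}{\omega\Delta},\qquad \Delta=\begin{cases}B&\text{in the head},\\ (B+s)/(1+\omega\rho)&\text{in the body}.\end{cases} \tag{2}$$

- *Matching.* The platform runs Algorithm 1.

All lotteries are independent. In both cases of (2) we have $\omega\rho\Delta-s\ge\sigma$, and hence $\varepsilon<p<1-\varepsilon$.

**Algorithm 1: Priority Matching**

1. Start with an empty queue of servers. Let $Q$ denote its current length and $V$ the current number of deferred requests.
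2. Visit ranks $1,\dots,n$ in order.
   - A server joins the back of the queue.
   - A registered request is deferred with probability $\gamma$, and always if $Q=0$. Otherwise it is matched to a server drawn uniformly from the first $\min\{Q,V+1\}$ in the queue, called its *candidates*. That server leaves the queue.
   - After rank $m$, cut the queue to its first $V$ entries.
3. Match the deferred requests to the servers at the front of the queue, as far as possible.

***Remark*:** A client is usually served by someone ranked ahead of him, so later users have little power over his payoff. Deferrals make the queue grow along the ranking. The value $p$ makes a server indifferent, when service is reliable, between working and being unmatched. This prevents later users from influencing him by withholding requests.

We use two properties of the algorithm.

**(P1)** A server who is ever among the first $V$ in the queue is eventually matched, because his position never increases and $V$ never decreases. In particular, all candidates of a request that is not deferred are eventually matched.

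**(P2)** Before the cut, $Q-V$ is the number of servers minus the number of requests visited. The anchor serves and head roles alternate, so $Q-V\ge0$ throughout the head, and $Q-V\ge1$ when a head client is reached. Hence a head request never finds the queue empty, and $Q=V$ just after the cut. If there is no body, every request is matched.

Let $W$ be the least positive integer with $\omega^W\le\gamma/4$, and set

$$\Lambda=\max\Big\{\frac1{\varepsilon_1},\frac{1-\varepsilon}{\varepsilon}\Big\},\qquad A=\frac{2bW\Lambda^W}{\sigma},\qquad A'=A\Big(1+\frac2\varepsilon\Big),$$

$$\nu=\frac{\varepsilon\varepsilon_1\gamma}{16},\qquad \lambda=\frac{\varepsilon^2\nu^2}{8},\qquad \kappa_1=\frac{A'}{\nu},\qquad m_N=\Big\lceil\frac{(\kappa_1+1)\ln N}{\lambda}\Big\rceil .$$

We always take $m=m_N$ or $m=N$. Note that $\nu m_N\ge4$. Put $a_k=1$ for $k\le m$ and $a_k=1/(\nu k)$ for $k>m$. The letter $C$ denotes positive constants that depend only on $(b,c,s,\varepsilon,\varepsilon_1,\omega)$ and may change from line to line.

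## III. PROBLEM FORMULATION

Fix an epoch. A user commits a *fault* if he is a matched server who chose $L$, or a client with no registered request. Table I lists the variables we use.

**TABLE I. Variables for rank $k$ in period $t$**

| Symbol | Meaning |
|---|---|
| $u_{k,t}$ | payoff |
| $x_{k,t}$ | indicator of a fault |
| $f_{k,t}$ | $\sum_{j\le k}x_{j,t}$ |
| $y_{k,t}$ | indicator of a registered request that does not receive effort $H$ |
| $w_{k,t}$ | indicator of being an unmatched server |
| $z_{k,t}$ | indicator that $k>m$ and $\min\{Q,V+1\}<\nu k$ when rank $k$ is reached |
| $e_{k,t}$ | the *exposure* $z_{k,t}+a_kf_{k-1,t}$ |

Let $\mathcal H_t$ be generated by $\zeta$ and the record through step 1 of period $t$. Let $\mathcal H_t^+$ include the record through step 3 as well.

### A. Rating Distribution

We first show that the queue is rarely short unless earlier ranks commit faults. For a body user, let $\chi_{k,t}=1$ if he is a server and $\chi_{k,t}=-1$ if he is a client. Put $J_{k,t}=\sum_{m<j\le k}\chi_{j,t}$.

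**Lemma 1.** *Suppose $n>m$. For arbitrary strategies the following hold.*

*(a) In period $t$ there are at most $|J_{n,t}|$ unmatched requests and at most $|J_{n,t}|+f_{n,t}$ unmatched body servers.*

*(b) For $m\le k\le n$ there are variables $\eta_{k,\tau}$ with $\mathbb E[\,|\eta_{k,\tau}|\mid\mathcal H_1]\le\sqrt k$ such that*

$$|J_{k,t}|\le1+\sum_{\tau<t}\rho^{t-1-\tau}\big(2f_{k,\tau}+|\eta_{k,\tau}|\big). \tag{3}$$

*(c) For $k>m$ there are variables $\xi_{k,t}\ge0$ with $\mathbb E[\xi_{k,t}\mid\mathcal H_1]\le C\exp(-\lambda k)$ such that*

$$z_{k,t}\le4a_k\sum_{\tau<t}\rho^{t-1-\tau}f_{k-1,\tau}+\xi_{k,t}. \tag{4}$$

*Proof:* (a) Let $f'_{k,t}\le f_{k,t}$ count the body clients of rank at most $k$ who have no registered request. By (P2), once rank $k\ge m$ has been processed,

$$Q-V=J_{k,t}+f'_{k,t}. \tag{5}$$

By (P1), therefore,

$$\sum_{m<j\le k}w_{j,t}\le\max\{J_{k,t},0\}+f'_{k,t}. \tag{6}$$

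The number of unmatched requests is the final value of $\max\{V-Q,0\}$. Taking $k=n$ proves (a).

(b) Let $d=1-\varepsilon-p\in(0,\rho)$, with the body value of $p$. The update rule gives

$$\mathbb E[\chi_{j,t+1}\mid\mathcal H_t^+]=-\rho\chi_{j,t}+2\rho\,\mathbf 1\{j\text{ is a matched server who chose }L\}+2d\,w_{j,t}. \tag{7}$$

Sum over $m<j\le k$ and use (6). The conditional mean of $J_{k,t+1}$ lies between $-\rho|J_{k,t}|$ and $\rho|J_{k,t}|+2f_{k,t}$.

Let $\eta_{k,t}$ be the deviation of $J_{k,t+1}$ from this mean. Given $\mathcal H_t^+$, it is a sum of at most $k$ independent centered variables, each with range of length 2. Its variance is thus at most $k$. Iterating from $|J_{k,1}|\le1$ gives (3).

(c) Evaluate $Q$ and $V$ when rank $k$ is reached. By (5), $\min\{Q,V+1\}\ge V-|J_{k-1,t}|$. So $z_{k,t}=1$ requires $V<2\nu k$ or $|J_{k-1,t}|>\nu k$.

At least $k/4$ ranks $j\in[2,k-1]$ have $j+t$ odd. If $t=1$ they are all clients. If $t>1$, then given $\mathcal H_{t-1}^+$ they are clients independently, each with probability at least $\varepsilon$. Imagine that a registration-error coin and a deferral coin are tossed for every rank. A client for whom both come up has a deferred request, whatever he chooses. Hence $V$ dominates a binomial variable with mean $\mu\ge4\nu k$. Such a variable is below $\mu/2$ with probability at most $\exp(-\mu/8)$, so

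$$\Pr(V<2\nu k\mid\mathcal H_1)\le\exp(-\nu k/2).$$

Let $I_\tau=\mathbf 1\{|\eta_{k-1,\tau}|>\varepsilon\nu k/2\}$. Hoeffding's inequality [18] gives $\mathbb E[I_\tau\mid\mathcal H_1]\le2\exp(-\lambda k)$. Since $|\eta_{k-1,\tau}|\le2k$, $\sum_{i\ge0}\rho^i=1/(2\varepsilon)$ and $\nu k\ge4$, inequality (3) yields

$$|J_{k-1,t}|\le\frac{\nu k}2+\sum_{\tau<t}\rho^{t-1-\tau}(2f_{k-1,\tau}+2kI_\tau).$$

If the left side exceeds $\nu k$, the sum exceeds $\nu k/2$. So (4) holds with

$$\xi_{k,t}=\mathbf 1\{V<2\nu k\}+\frac4\nu\sum_{\tau<t}\rho^{t-1-\tau}I_\tau .\qquad\blacksquare$$

### B. Incentive Conditions

**Lemma 2.** *For arbitrary strategies and $k\ge2$, $\;\mathbb E[y_{k,t}\mid\mathcal H_t]\le\gamma+\mathbb E[e_{k,t}\mid\mathcal H_t]$.*

*Proof:* The deferral coin contributes at most $\gamma$, and the event $z_{k,t}=1$ contributes at most its probability. Otherwise a request of rank $k$ has at least $1/a_k$ candidates. Its chance of receiving $L$ is then at most $a_k$ times the number of candidates who chose $L$. By (P1) each of these commits a fault, so their number is at most $f_{k-1,t}$. ∎

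The next lemma holds in every equilibrium, whatever rewards and threats the other users employ. Let $\mathcal F_t\subseteq\mathcal H_t$ be the information of the user in question when he chooses in period $t$.

**Lemma 3 (Faults Require Exposure).** *Let the user of rank $k$ be an altruist, or be rational with $k\ge2$. In every equilibrium, if $t+W\le T$, then almost surely*

$$\mathbb E[x_{k,t}\mid\mathcal F_t]\le\frac AW\sum_{\tau=0}^{W-1}\mathbb E[e_{k,t+\tau}\mid\mathcal F_t]. \tag{8}$$

*Proof:* An altruist commits no faults, so let the user be rational. We drop the index $k$.

*Step 1: Reference values.* Assign to each role its discounted value when the user is always matched and everyone complies. In the body these values solve

$$v_{\rm sv}=-s+\omega[(1-\varepsilon)v_{\rm cl}+\varepsilon v_{\rm sv}],\qquad v_{\rm cl}=B+\omega[\varepsilon v_{\rm cl}+(1-\varepsilon)v_{\rm sv}].$$

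In the head they solve

$$v_{\rm sv}=-s+\omega[(1-\varepsilon)v_{\rm cl}+\varepsilon v_{\rm id}],\qquad v_{\rm cl}=B+\omega v_{\rm sv},\qquad v_{\rm id}=\omega v_{\rm sv}.$$

All are at most $b/(1-\omega)$ in absolute value. In both cases, a server's next value is larger by exactly $\Delta$ after rating 1 than after rating 0.

Let $v_t$ be the value of the user's role in period $t$, and put $g_t=u_t+\omega v_{t+1}-v_t$. For arbitrary strategies, $\mathbb E[g_t\mid\mathcal H_t^+]$ is as follows.

| Situation | $\mathbb E[g_t\mid\mathcal H_t^+]$ |
|---|---|
| idle, or on either side of a match with effort $H$ | $0$ |
| unmatched server | $0$, by (2) |
| matched server who chose $L$ | $s-\omega\rho\Delta\le-\sigma$ |
| client with no registered request | $-B\le-2\sigma$ |
| $y_t=1$ | in $[-b,0]$ |

Telescoping gives

$$\Big|\sum_{\tau\ge0}\omega^\tau u_{t+\tau}-v_t-\sum_{\tau<W}\omega^\tau g_{t+\tau}\Big|\le\frac{2b\,\omega^W}{1-\omega}\le\frac\sigma8 . \tag{9}$$

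*Step 2: A deviation.* Let $D$ be the event that in period $t$ the user's strategy prescribes declining, or prescribes $L$ and he is matched. Then $x_t\le\mathbf 1_D$.

Consider the following deviation. He complies in period $t$. Afterwards he complies forever if $D$ occurred, and otherwise follows his original strategy. Matching does not depend on efforts, so $D$ has the same probability under both strategies. Outside $D$ the outcome is unchanged.

Write $\mathbb E'$ for expectation under the deviation, and condition everything below on $\mathcal F_t$. By the table and $\varepsilon_1\le\frac12$,

$$\mathbb E\Big[\mathbf 1_D\sum_{\tau<W}\omega^\tau g_{t+\tau}\Big]\le-\sigma\Pr(D).$$

Under the deviation, only the last row of the table causes a loss on $D$. Lemma 2 can be applied on $D$ for each $\tau$. Indeed, $D\in\mathcal H_{t+\tau}$ for $\tau\ge1$. For $\tau=0$, either the user is a client and $D$ is already determined, or he is a server and $y_t=0$. Since $b\gamma/(1-\omega)=\sigma/4$,

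$$\mathbb E'\Big[\mathbf 1_D\sum_{\tau<W}\omega^\tau g_{t+\tau}\Big]\ge-\frac\sigma4\Pr(D)-b\sum_{\tau<W}\mathbb E'[e_{t+\tau}].$$

By (9), the deviation gains at least $\frac\sigma2\Pr(D)-b\sum_{\tau<W}\mathbb E'[e_{t+\tau}]$. This is almost surely nonpositive. Otherwise the user would profit by deviating on the $\mathcal F_t$-event where it is positive.

*Step 3: Returning to the equilibrium distribution.* Given $\mathcal H_t$, the probability of a continuation of the record over $W$ periods is a product of one-step probabilities. The deviation changes at most one factor per period: the registration of this user's request, or the report on his effort. It multiplies that factor by at most $\Lambda$.

The exposure is nonnegative and does not involve his own effort, so it is the same function of $\zeta$ and the record under both strategies. Hence $\mathbb E'[e_{t+\tau}]\le\Lambda^W\mathbb E[e_{t+\tau}]$, and (8) follows. ∎

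Step 3 is where the errors help. Any punishment that others threaten for complying must also occur, with comparable probability, on the equilibrium path. There the platform can measure it.

Faults may be amplified as they pass down the ranking. The next lemma bounds the amplification.

**Lemma 4.** *Let $X_k,Y_k,R\ge0$, with $Y_k=0$ for $k\le m$. Suppose $X_k\le A'a_k\sum_{j<k}X_j+R+Y_k$ for all $k\le n$. Then*

$$\sum_kX_k\le N^{\kappa_1}\Big[(1+A')^mNR+\sum_kY_k\Big].$$

*Proof:* The $k$th partial sum is at most $1+A'a_k$ times the previous one, plus $R+Y_k$. The factors with $k\le m$ have product at most $(1+A')^m$. Those with $k>m$ have product at most $\exp(\kappa_1\sum_{k=2}^N1/k)\le N^{\kappa_1}$. Only factors of the second kind multiply the $Y_k$. ∎

The head size $m_N$ balances two requirements. It is small enough that $(1+A')^{m_N}$ is polynomial in $N$. It is also large enough to absorb random shortages:

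$$N^{\kappa_1}\sum_{k>m_N}\exp(-\lambda k)\le C/N. \tag{10}$$

### C. The Design Problem

**Definition 2.** Let $\mathcal G$ be the set of users who are not saboteurs. The *shortfall* of a period is $|\mathcal G|U^*$ minus their total payoff in that period. Let $S_t$ be the total shortfall of the first $t$ periods of the game.

The benchmark $|\mathcal G|U^*$ bounds the expected welfare these users could create among themselves with no incentive constraints. A period's shortfall is at most $2bN$. The design problem is to find one protocol that makes $S_t/t$ small for every distribution of types and signals, every behavior of the saboteurs and every equilibrium.

## IV. DESIGN OF PROTOCOLS THAT WORK IN EVERY EQUILIBRIUM

### A. Necessary Conditions

**Theorem 1.** *Consider arbitrary protocols, without assuming (1).*

*(a) Suppose all users are rational and $\omega\varepsilon_1c\le(1-\omega)\min\{s,c-\varepsilon b\}$. Then every protocol has an equilibrium in which nobody ever chooses $H$.*

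*(b) Suppose $\rho B<s$, one user is an altruist and the rest are rational. There is $\delta>0$ such that, for all large $N$, every equilibrium of every protocol has $\liminf_t\mathbb E[S_t]/t\ge\delta N$.*

*Proof:* (a) Let everyone always decline and choose $L$. Then all continuation values lie in $[-\varepsilon_1c/(1-\omega),0]$. A one-period switch to $H$ changes the outcome only if the server is matched, and then it costs $s$. A one-period switch to requesting changes the outcome only if no registration error would have occurred, and then it costs at least $c-\varepsilon b$ in expectation. In either case the discounted future gain is at most $\omega\varepsilon_1c/(1-\omega)$. The one-shot deviation principle completes the proof.

Part (b) is proved in the Appendix. ∎

### B. One Known Altruist

**Theorem 2.** *Assume (1) and that there are no saboteurs. Run one infinite epoch with all users active and an altruist as anchor. The following hold in every equilibrium.*

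*(a) If $m=m_N$, then in every period the probability of any fault is at most $C/N$, and expected welfare is at least $NU^*-C\sqrt N$.*

*(b) If $m=N$, then almost surely no fault ever occurs. Expected welfare in every period is at least $U^*(pN-2)/(p+\varepsilon)$, where $p=1-\varepsilon-s/(\omega B)$.*

*Proof:* Let $X_k=\sup_t\mathbb E[x_{k,t}]$. By (8), (4) and $4\sum_{i\ge0}\rho^i=2/\varepsilon$,

$$X_k\le A'a_k\sum_{j<k}X_j+C\exp(-\lambda k)\,\mathbf 1\{k>m\}.$$

Apply Lemma 4 with $R=0$. It gives $\sum_kX_k\le C/N$ in case (a), by (10), and $\sum_kX_k=0$ in case (b).

For the welfare bound in (a), note that $m_N\le C\sqrt N$, so we may assume $N>m_N$. By (3), $\mathbb E|J_{N,t}|\le C\sqrt N$. There are $(N-m+J_{N,t})/2$ body servers. By Lemma 1(a), all but at most $|J_{N,t}|+2f_{N,t}$ of them are matched and use $H$. At most $|J_{N,t}|+f_{N,t}$ requests do not receive $H$, and each of these loses at most $c$. The bound follows.

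In (b), every client receives $H$, by (P2). Let $K_t$ be the expected number of clients, and let $d=1-\varepsilon-p$. There are at least $(N-2)/2$ head servers, and the anchor serves at most one client. Hence

$$K_{t+1}\ge p(N-2)/2+d(K_t-1).$$

The fixed point of this recursion is $(pN/2-1+\varepsilon)/(p+\varepsilon)$, which is at most $(N-2)/2\le K_1$. So $K_t$ never falls below it. Expected welfare equals $2U^*K_t$, which proves (b). ∎

### C. One Hidden Altruist among Saboteurs

When the altruist is unknown, the platform tries anchors in turn and tests each user against inequality (8). A user is removed only for faults that his exposure cannot explain.

Efforts are private, so the test uses estimates. Put $\hat x_{k,t}=(1-\varepsilon-r)/\rho$ for a matched server with report $r$, and $\hat x_{k,t}=x_{k,t}$ otherwise. Put $\hat e_{k,t}=z_{k,t}+a_k\sum_{j<k}\hat x_{j,t}$. Both are functions of the record. Their conditional means given $\mathcal H_t^+$ are $x_{k,t}$ and $e_{k,t}$.

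**Algorithm 2: The Audited Protocol**

For rounds $h=1,2,\dots$, make all users active and eligible. Then run $h$ epochs of length $T=h^3$, each as follows.

1. Take the first active eligible user as anchor, and rank the other active users by index. If there is no active eligible user, everyone is idle for the epoch.
2. Run the epoch of Definition 1.
3. Declare that rank $k$ *fails* if

$$\sum_{t\le T}\hat x_{k,t}>A\sum_{t\le T}\hat e_{k,t}+Nh^2. \tag{11}$$

4. An anchor who fails stays active but is ineligible for the rest of the round. Any other user who fails is inactive for the rest of the round.

A *false alarm* is a failure by an altruist, or by a rational user who is not the anchor.

**Lemma 5.** *In every equilibrium, an epoch of round $h$ contains a false alarm with probability at most $CN\exp(-h/C)$.*

*Proof:* Fix a user and condition on his information at the start of the epoch. This includes his type and his rank $k$. Suppose that his failure would be a false alarm. For $t\le T-W$, define

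$$\Phi_t=\hat x_{k,t}-\frac AW\sum_{\tau<W}\hat e_{k,t+\tau}.$$

Then $|\Phi_t|\le CN$. The variable $\Phi_t$ is $\mathcal F_{t+W}$-measurable because the record is public, and $\mathbb E[\Phi_t\mid\mathcal F_t]\le0$ by Lemma 3. So the partial sums along each residue class of $t$ modulo $W$ form a supermartingale.

The sum $\sum_t\Phi_t$ differs from $\sum_t\hat x_{k,t}-A\sum_t\hat e_{k,t}$ by boundary terms of total size at most $CN$. Once $h$ exceeds a constant, (11) therefore forces one of the $W$ residue sums above $Nh^2/(2W)$.

By the Azuma–Hoeffding inequality, a supermartingale that starts at zero and has at most $T$ increments bounded by $\beta$ exceeds $\alpha>0$ with probability at most $\exp(-\alpha^2/(2T\beta^2))$. Here this is at most $\exp(-h/C)$. Sum over residue classes and users, and enlarge $C$ to cover small $h$. ∎

**Theorem 3 (Main Theorem).** *Assume (1). There are constants $C$ and $\kappa$, depending only on $(b,c,s,\varepsilon,\varepsilon_1,\omega)$, with the following property. Take any $N\ge2$, any distribution of types and signals, any strategies of the saboteurs and any equilibrium of Algorithm 2. Let $\mathcal E$ be an event determined by the types on which at least one user is an altruist.*

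*(a) If $m=m_N$, then for every $t$,*

$$\frac1t\,\mathbb E[\mathbf 1_{\mathcal E}S_t]\le C\Pr(\mathcal E)\sqrt N+CN^\kappa t^{-1/5}. \tag{12}$$

*(b) If $m=N$, call a period defective if there is no anchor, some member of $\mathcal G$ is inactive, or some client does not receive effort $H$. Let $D_t$ count the defective periods among the first $t$. Then $\mathbb E[\mathbf 1_{\mathcal E}D_t]\le C_Nt^{4/5}$, where $C_N$ may also depend on $N$.*

*Proof:* Fix a round $h$, and let $T=h^3$. Call an epoch *clean* if it has an anchor and nobody fails.

*Step 1: Few epochs are not clean.* Suppose $\mathcal E$ holds and the round has no false alarm. Then all members of $\mathcal G$ stay active. An altruist stays eligible, so every epoch has an anchor. Each user can lose eligibility once and become inactive once. Hence at most $2N$ epochs of the round are not clean.

*Step 2: Clean epochs have few faults.* For any epoch with an anchor, define

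$$X_k=\sum_tx_{k,t},\qquad M=\sum_k\Big|\sum_t(\hat x_{k,t}-x_{k,t})\Big|.$$

Put $Y_k=A\sum_t\xi_{k,t}$ for $k>m$ and $Y_k=0$ otherwise. Each inner sum in $M$ is a martingale with bounded increments, so $\mathbb E[M\mid\zeta]\le CN\sqrt T\le CNh^2$.

If the epoch is clean, (11) is false for every rank. Together with (4) and $a_k\le1$, this gives

$$X_k\le A'a_k\sum_{j<k}X_j+R+Y_k,\qquad R=(1+A)M+Nh^2 .$$

By Lemma 4, a clean epoch has $\sum_kX_k\le\Psi$, where

$$\Psi=N^{\kappa_1}\Big[(1+A')^mNR+\sum_kY_k\Big].$$

The variable $\Psi$ is nonnegative and is defined whether or not the epoch is clean. We can therefore bound its mean without conditioning on the audit. For $m=m_N$, Lemma 1(c) and (10) give, with a suitable $\kappa\ge2$,

$$\mathbb E[\Psi\mid\zeta]\le CN^\kappa h^2+CT. \tag{13}$$

For $m=N$, all $Y_k$ vanish and $\mathbb E[\Psi\mid\zeta]\le C_Nh^2$.

*Step 3: Few faults imply a small shortfall.* Let $m=m_N$. We argue user by user, because the saboteurs' payoffs must not be counted. A body user satisfies

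$$\mathbb E[u_{k,t}\mid\mathcal H_t^+]\ge U^*-\frac{B+s}2\chi_{k,t}-b(x_{k,t}+y_{k,t}).$$

Set $\psi=(B+s)/(2+2\rho)$. By (7),

$$\mathbb E\big[u_{k,t}-\psi(\chi_{k,t+1}-\chi_{k,t})\mid\mathcal H_t^+\big]\ge U^*-C(x_{k,t}+y_{k,t}+w_{k,t}).$$

Here $\chi_{k,T+1}$ is defined by the final rating update. Summing over $t$ gives

$$TU^*-\sum_tu_{k,t}\le C+C\sum_t(x_{k,t}+y_{k,t}+w_{k,t})+|M_k|,$$

where $M_k$ is a martingale sum with $\mathbb E[\,|M_k|\mid\mathcal H_1]\le C\sqrt T$.

The right side is nonnegative. Its sum over the body members of $\mathcal G$ is therefore at most its sum over the whole body. By Lemma 1(a),

$$\sum_{k>m}(y_{k,t}+w_{k,t})\le2|J_{n,t}|+2f_{n,t},$$

and (3) bounds $\sum_t|J_{n,t}|$. The anchor and the head contribute at most $2bmT$. So if the epoch is clean and all of $\mathcal G$ is active, its shortfall is at most

$$\Psi'=C\Big(mT+N+\Psi+\sum_t|\eta_{n,t}|+\sum_{k>m}|M_k|\Big).$$

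The last two sums are omitted if there is no body. By (13) and Lemma 1(b),

$$\mathbb E[\Psi'\mid\zeta]\le C\sqrt N\,h^3+CN^\kappa h^2 .$$

*Step 4: Summation.* By Lemma 5, round $h$ has a false alarm with probability at most $CNh\exp(-h/C)$. The round lasts $h^4$ periods. Since $\mathcal E$ is determined by $\zeta$, Steps 1 and 3 bound the mean of $\mathbf 1_{\mathcal E}$ times the round's shortfall by

$$\Pr(\mathcal E)\,h\big(C\sqrt Nh^3+CN^\kappa h^2\big)+2N\cdot2bNh^3+2bNh^4\cdot CNh\exp(-h/C).$$

This is at most $C\Pr(\mathcal E)\sqrt N\,h^4+CN^\kappa h^3$.

Suppose that exactly $h_0$ rounds are complete at time $t$. Then $\sum_{h\le h_0}h^4\le t$, so $h_0\le(5t)^{1/5}$. Also $\sum_{h\le h_0}h^3\le h_0^4$, and the unfinished round contributes at most $2bN(h_0+1)^4$. This proves (12).

For (b), every request is matched, by (P2). So if there is an anchor and all of $\mathcal G$ is active, a defective period contains a fault. Steps 1 and 2 and Lemma 5 bound the contribution of round $h$ to $\mathbb E[\mathbf 1_{\mathcal E}D_t]$ by $C_Nh^3$. The same summation completes the proof. ∎

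***Remark*:** The event $\mathcal E$ may have any positive probability, so users need not be confident that an altruist exists. Conditional on there being one, the long-run expected shortfall per period is at most $C\sqrt N$. The loss per member of $\mathcal G$ thus tends to zero whenever $|\mathcal G|/\sqrt N\to\infty$. This allows the fraction of saboteurs to tend to one.

## V. EVALUATION RESULTS

We evaluate our formulas at the parameters used in [1]: $b=1$, $c=0.4$, $s=0.2$ and $\varepsilon=0.05$. These give $B=0.55$ and $U^*=0.175$. No simulation is involved.

### A. Required Patience

Condition (1) holds for $\omega\ge0.405$. The conditions in [1] for the existence of one cooperative equilibrium evaluate to about $\omega\ge0.866$, or $\omega\ge0.849$ under their stricter recommended strategy. The comparison is not like for like, since our platform has more control.

### B. Performance Efficiency

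Take $\omega=0.9$ and $0<\varepsilon_1\le0.05$. If all users are rational, Theorem 1(a) shows that every protocol has an equilibrium with nonpositive welfare.

Now replace one user by a known altruist and take $m=N$. The protocol uses only two numbers, $\gamma\approx0.0031$ and $p\approx0.546$. By Theorem 2(b), every equilibrium has expected welfare at least $(0.91N-4)U^*$ in every period, for every $N$.

### C. Implementation Issues

The other constants are not practical. In this example $W=69$, so $A$, $m_N$ and our exponent $\kappa$ all exceed $19^{69}$. Theorem 2(a) is therefore informative only asymptotically in $N$, Theorem 3(b) only asymptotically in time, and Theorem 3(a) only asymptotically in both. The main source of these constants is the worst-case likelihood ratio in Step 3 of Lemma 3.

The platform must also know the payoff, error and patience parameters. Besides each binary rating, it stores a rank and audit totals.

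## VI. CONCLUSION AND FUTURE WORK

Under condition (1), and with the monitoring assumed in Section II, a platform that controls roles and matches can remove the service exchange dilemma with the help of one altruist. Priority matching spreads his reliability through the population. An audit that compares each user's faults with his exposure removes disruptive users and, with high probability, keeps the rational ones. Every equilibrium is then asymptotically optimal in the sense of (12).

Three questions remain open. First, our saboteurs cannot falsify reports or return under new identities, and either ability would require a different audit. Second, the range $s\le\rho B\le s/\omega$ lies between Theorem 1(b) and Theorem 3. Third, we have not shown that the loss $\sqrt N$ or the polynomial delay is necessary.

## APPENDIX

### Proof of Theorem 1(b)

The argument adapts the familiar method of bounding equilibrium payoffs through extreme continuation values, used for ratings in [3].

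Put $u_0=\min\{B,\varepsilon s/\rho\}$. The assumption $\rho B<s$ gives $u_0>U^*$. Choose an integer $q\ge1$ with $\varepsilon\omega^{-q}\ge4$, and let

$$\varphi(v)=\max\Big\{\frac{u_0}{1-\omega}-v,\,0\Big\}^q .$$

This function is convex, nonincreasing and Lipschitz on bounded sets. It satisfies $\varphi((v-u_0)/\omega)=\omega^{-q}\varphi(v)$.

Fix a rational user. Let $v_t^\infty$ be his expected discounted payoff from period $t$ on, given $\mathcal F_t$. Let $\pi_t$ be the conditional probability that he is not in a match with effort $H$ in period $t$. We claim that

$$\mathbb E[\varphi(v^\infty_{t+1})\mid\mathcal F_t]\ge2\varphi(v^\infty_t)-C\pi_t. \tag{14}$$

If $\pi_t>\frac12$, this holds because continuation values are bounded. Otherwise the user is a client, or a server who chooses $H$.

A client's expected current payoff is at least $B-2b\pi_t$. So the conditional mean of $v^\infty_{t+1}$ is at most $(v^\infty_t-u_0)/\omega+C\pi_t$.

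For a server, let $v^{(r)}$ be the conditional mean of $v^\infty_{t+1}$ given a match and report $r$. A one-period switch to $L$ is unprofitable, so $\omega\rho(v^{(1)}-v^{(0)})\ge s$. Therefore

$$v_t^\infty\ge-s+\omega\big[(1-\varepsilon)v^{(1)}+\varepsilon v^{(0)}\big]-C\pi_t\ge\frac{\varepsilon s}\rho+\omega v^{(0)}-C\pi_t .$$

In both cases there is an event of conditional probability at least $\varepsilon/2$ on which the mean of $v^\infty_{t+1}$ is at most $(v_t^\infty-u_0)/\omega+C\pi_t$. Jensen's inequality on this event gives (14).

Let a bar denote the expected average over rational users and over the first $t$ periods. Summing (14) gives $\overline{\varphi(v^\infty)}\le C\bar\pi+o(1)$ as $t\to\infty$.

On the other hand, $(1-\omega)\overline{v^\infty}$ equals the average payoff of the rational users, up to $o(1)$. This average is at most $(NU^*+b)/(N-1)$, which is below $(U^*+u_0)/2$ for large $N$. By Jensen's inequality,

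$$\overline{\varphi(v^\infty)}\ge\Big(\frac{u_0-U^*}{2(1-\omega)}\Big)^q-o(1).$$

So $\liminf_t\bar\pi$ is bounded below by a positive constant that does not depend on $N$ or the protocol. Average expected welfare is at most $U^*(N-(N-1)\bar\pi)$, and the result follows. ∎
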